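# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE FINITE-DIFFERENCE ESTIMATOR OF THE P-TH DERIVATIVE OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a two-step proof of the asymptotic normality theorem of Ahmad and Ullah (1989), and of pointwise weak consistency, for their kernel estimator of a regression derivative. It assumes local smoothness, a positive design density, a conditional moment of order above two, undersmoothing and sufficiently light kernel tails. The kernel need not be differentiable or have any vanishing moments. The printed theorem needs corrections to its bandwidth condition and its variance, and an example shows that the tail condition cannot be dropped.

## 1. INTRODUCTION

Consider $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)\in\mathbb R\times\mathbb R^d$, where $E|Y|<\infty$ and $X$ has density $f$. Write

$$r(z)=E(Y\mid X=z),\qquad g(z)=r(z)f(z),\qquad \sigma^2(z)=\operatorname{Var}(Y\mid X=z).$$

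Given a kernel $K$ and a bandwidth $h=h_n$, put $K_h(v)=h^{-d}K(v/h)$. The estimator of Nadaraya (1964) and Watson (1964) is $r_n=g_n/f_n$, taken to be $0$ where $f_n=0$, with

$$g_n(z)=\frac1n\sum_{i=1}^nY_iK_h(X_i-z),\qquad f_n(z)=\frac1n\sum_{i=1}^nK_h(X_i-z).\tag{1.1}$$

Fix a point $x$, an integer $p\ge1$ and a coordinate vector $e_j$, and let $\partial$ denote differentiation along $e_j$. For $\ell=0,\dots,p$ set

$$a_\ell=2^{-p}(-1)^\ell\binom p\ell,\qquad t_\ell=(p-2\ell)e_j,\qquad x_\ell=x+ht_\ell .$$

Ahmad and Ullah (1989), henceforth AU, estimate $r^{(p)}(x)=\partial^pr(x)$ by

$$r_n^{(p)}(x)=D_hr_n,\qquad\text{where}\quad D_h\phi=h^{-p}\sum_{\ell=0}^pa_\ell\,\phi(x_\ell).\tag{1.2}$$

The case $p=1$ is due to Rilstone and Ullah (1989). The main result of AU, their Theorem 5, is that (1.2) is asymptotically normal.

Their argument first bounds the bias of $f_n$ and $g_n$ at each $x_\ell$ by $O(h^{p+1})$, which calls for Taylor expansions and a higher-order kernel. It then linearizes the ratio and separates the fluctuation of the regressors from that of the errors. The usual proofs for kernel regression likewise treat a bias term, a design term and an error term; see Bierens (1987) and Pagan and Ullah (1999). For estimators that differentiate the kernel fit itself, see Schuster and Yakowitz (1979), Mack and Müller (1989) and Bercu, Capderou and Durrieu (2016).

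Our proof never needs the order of the bias at the individual points $x_\ell$. We compare $r_n$ with a single smooth function $\rho$, the ratio of smoothed versions of $g$ and $f$, and use two facts.

* $D_h\rho$ is an average of $\partial^p\rho$, and differentiation commutes with smoothing. This settles the bias for every $p$ by one Lipschitz estimate.
* Apart from remote observations, $f_n(r_n-\rho)$ is exactly an average of independent centred variables. This settles the random part by one application of Lyapunov's theorem.

The Taylor expansions, the moment cancellations, the linearization and the separate design term all disappear. The ingredients are classical. Centring at a ratio of expectations occurs in AU's equation (3.18). Passing derivatives through a kernel average is standard in density estimation (Bhattacharya, 1967), and the split into near and remote observations is that of Parzen (1962). Our contribution is to combine them so that the other steps become unnecessary.

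Section 2 states the results and compares them with the printed theorem. Section 3 contains the proofs. The strong and uniform consistency statements of AU are not treated here.

## 2. RESULTS

Throughout, $K$ is a bounded, integrable Borel function with

$$\int K(w)\,dw=1,\qquad \|w\|^d|K(w)|\to0\quad\text{as }\|w\|\to\infty.\tag{2.1}$$

These are AU's kernel assumptions (i) to (iv). Fix $0<\delta\le\infty$ and let $B=\{z:\|z-x\|<2\delta\}$. We use the following conditions.

1. $h\to0$ and $nh^d\to\infty$.
2. $f(x)>0$, and $\partial^kf$ and $\partial^kg$ exist and are bounded and Lipschitz on $B$ for $0\le k\le p$.
3. $f(z)E(Y^2\mid X=z)$ is bounded on $B$.
4. $f(z)E(|Y|^{2+\eta}\mid X=z)$ is bounded on $B$ for some $\eta>0$, and $\sigma^2$ is continuous at $x$.
5. $\int\|w\|\,|K(w)|\,dw<\infty$.

The influence of remote observations is measured by

$$\tau_n=\max_\ell E\big[(1+|Y|)\,|K_h(X-x_\ell)|\,1\{\|X-x_\ell\|\ge\delta\}\big].\tag{2.2}$$

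By (2.1), $\sup_{\|v\|\ge\delta}|K_h(v)|\to0$ as $h\to0$, so that $\tau_n\to0$. Moreover $\tau_n=O(h^{p+1})$ in each of the following cases.

* $\|w\|^{d+p+1}|K(w)|$ is bounded, as for the Gaussian kernel and all compactly supported kernels. The supremum above is then $O(h^{p+1})$.
* $\int\|w\|^{p+1}|K|<\infty$, and $f(z)E(1+|Y|\mid X=z)$ is bounded on $\mathbb R^d$. Then $\tau_n\le C\int_{\|w\|\ge\delta/h}|K|=O(h^{p+1})$.
* $\delta=\infty$, that is, the conditions hold globally. Then $\tau_n=0$.

**Theorem 1 (Weak Pointwise Consistency).** *Under conditions 1 to 3, if $nh^{d+2p}\to\infty$ and $\tau_n=o(h^p)$, then $r_n^{(p)}(x)\to r^{(p)}(x)$ in probability.*

For the limit law, define

$$L(w)=\sum_{\ell=0}^pa_\ell K(w-t_\ell),\qquad \Lambda(x)=\frac{\sigma^2(x)}{f(x)}\int L(w)^2\,dw.\tag{2.3}$$

**Theorem 2 (Asymptotic Normality).** *Under conditions 1 to 5 there are random variables $Z_n\Rightarrow N(0,\Lambda(x))$ such that*

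$$r_n^{(p)}(x)-r^{(p)}(x)=(nh^{d+2p})^{-1/2}Z_n+O_P(h+\tau_nh^{-p}).\tag{2.4}$$

*In particular, if $nh^{d+2p+2}\to0$ and $nh^d\tau_n^2\to0$, then*

$$(nh^{d+2p})^{1/2}\big(r_n^{(p)}(x)-r^{(p)}(x)\big)\Rightarrow N(0,\Lambda(x)).\tag{2.5}$$

In the three cases listed above, the first of these two rate conditions implies the second.

We now compare Theorem 2 with AU's Theorem 5, writing AU-$k$ for their condition $k$. Their smoothness conditions AU-4 and AU-5 give our condition 2 for small $\delta$. (Their statement omits AU-5, but their proof uses it, and $f(x)>0$ is implicit in their variance.) Conditions 3 and 4 follow from AU-12 and their standing assumption that errors and regressors are independent. Condition 5 is presupposed by AU-11. Thus (2.4) requires nothing beyond their setting. It dispenses with the derivatives of $K$ and the moment identities in AU-11. Condition 3 is likewise absent from their Theorem 1, whose proof nevertheless uses second moments.

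Their printed statement has to be corrected in three places.

*Bandwidth.* AU-14 forces $nh^{d+2p}\to0$, whereas AU-2 requires $nh^{d+2p}\to\infty$. When $\tau_n=O(h^{p+1})$, (2.5) holds for $h\propto n^{-a}$ throughout the range $1/(d+2p+2)<a<1/d$. This includes the bandwidths of AU-14 as well as undersmoothing bandwidths satisfying AU-2.

*Variance.* AU have $\int K^{(p)}$ in place of $\int L^2$, and their proof equates a differenced kernel with $K^{(p)}$. Inserting a square does not repair the formula. For the Gaussian kernel with $d=p=1$,

$$\int K'=0,\qquad\int (K')^2=\frac1{4\sqrt\pi},\qquad\int L^2=\frac{1-e^{-1}}{4\sqrt\pi}.$$

*Tails.* Their bias estimate (their Lemma 2) is stated without proof and does not follow from local smoothness. Part (a) below shows that some tail condition is unavoidable. Part (b) shows that, when $EY^2<\infty$, our method loses nothing by using $\tau_n$.

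**Theorem 3 (Role of the Tails).**

*(a) Let $d=p=1$, $x=0$ and $h=n^{-a}$, with any $0<a<1$. There are a smooth, even, nonnegative kernel with all moments finite and a law of $(Y,X)$, satisfying (2.1), conditions 1 to 5, AU-3 to AU-6 and AU-11 to AU-13, for which $r^{(1)}(0)=0$ but neither $r_n^{(1)}(0)$ nor $(nh^3)^{1/2}r_n^{(1)}(0)$ is bounded in probability.*

*(b) Assume conditions 1 to 4 and $EY^2<\infty$, and put $c_\ell=Eg_n(x_\ell)/Ef_n(x_\ell)$. Then (2.5) holds if and only if*

$$(nh^{d+2p})^{1/2}\Big(h^{-p}\sum_\ell a_\ell c_\ell-r^{(p)}(x)\Big)\to0.\tag{2.6}$$

Whenever AU's bias estimate is true, $c_\ell=r(x_\ell)+O(h^{p+1})$. Since $D_hr=r^{(p)}(x)+O(h)$ by (3.4) below, (2.6) then follows from $nh^{d+2p+2}\to0$.

## 3. PROOFS

Take $n$ large enough that $ph<\delta$, and let $J$ be the segment joining $x_0$ to $x_p$. Truncate the kernel by setting

$$\bar K(w)=K(w)1\{\|hw\|<\delta\},\qquad \bar K_h(v)=h^{-d}\bar K(v/h),$$

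and define, for $\|z-x\|<\delta$,

$$\phi_h(z)=\int\bar K(w)\phi(z+hw)\,dw,\qquad \rho=g_h/f_h.\tag{3.1}$$

Only values of $\phi$ on $B$ enter this integral. Finally let

$$\omega_h=\int|K(w)|\min\{1,\,h(1+\|w\|)\}\,dw.$$

By dominated convergence $\omega_h\to0$, and under condition 5, $\omega_h=O(h)$.

**Lemma 1 (Bias).** *Under conditions 1 and 2, $f_h\to f(x)$ and $\rho\to r(x)$ uniformly on $J$, and*

$$D_h\rho=r^{(p)}(x)+O(\omega_h).\tag{3.2}$$

*Proof.* If $\phi$ is bounded and Lipschitz on $B$ and $z\in J$, then

$$\big|\phi(z+hw)1\{\|hw\|<\delta\}-\phi(x)\big|\le C\min\{1,\,h(1+\|w\|)\}.$$

Integrating against $|K|$ gives $\phi_h(z)=\phi(x)+O(\omega_h)$. By condition 2 we may differentiate (3.1) under the integral sign, so $\partial^k(f_h)=(\partial^kf)_h$, and similarly for $g$. Hence, uniformly on $J$,

$$\partial^kf_h=\partial^kf(x)+O(\omega_h),\qquad\partial^kg_h=\partial^kg(x)+O(\omega_h),\qquad0\le k\le p.\tag{3.3}$$

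The case $k=0$ gives the first two assertions. By the quotient rule, $\partial^p(g/f)$ is a fixed polynomial in $(\partial^kf,\partial^kg)_{k\le p}$ divided by $f^{p+1}$. As $f(x)>0$, (3.3) yields $\partial^p\rho=r^{(p)}(x)+O(\omega_h)$ uniformly on $J$. Now $p$ applications of the fundamental theorem of calculus give, for any $\phi$ that is $C^p$ along $J$,

$$D_h\phi=(2h)^{-p}\int_{[-h,h]^p}\partial^p\phi\big(x+(s_1+\dots+s_p)e_j\big)\,ds.\tag{3.4}$$

Taking $\phi=\rho$ proves (3.2). ∎

We use Lyapunov's theorem in the following form. If $\xi_{n1},\dots,\xi_{nn}$ are independent and centred, $\sum_iE\xi_{ni}^2\to v\ge0$ and $\sum_iE|\xi_{ni}|^{2+\eta}\to0$, then $\sum_i\xi_{ni}\Rightarrow N(0,v)$.

**Lemma 2 (Fluctuation).** *Under conditions 1 to 3, $f_n(x_\ell)\to f(x)$ in probability, and*

$$r_n^{(p)}(x)-D_h\rho=(nh^{d+2p})^{-1/2}Z_n+O_P(\tau_nh^{-p})\tag{3.5}$$

*with $Z_n=O_P(1)$. If condition 4 also holds, then $Z_n\Rightarrow N(0,\Lambda(x))$.*

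*Proof.* For $s=2$, and under condition 4 for $s=2+\eta$, a change of variables gives

$$E\big[(1+|Y|)^s|\bar K_h(X-x_\ell)|^s\big]\le Ch^{d-ds}\int|K|^s=O(h^{d-ds}).\tag{3.6}$$

Thus $n^{-1}\sum_i\bar K_h(X_i-x_\ell)$ has mean $f_h(x_\ell)$ and variance $O(1/(nh^d))$. It differs from $f_n(x_\ell)$ by at most $\tau_n$ in $L^1$. So $f_n(x_\ell)\to f(x)>0$ in probability, and we may disregard the event that some $f_n(x_\ell)$ vanishes.

Put

$$W_{i\ell}=(Y_i-\rho(x_\ell))\,\bar K_h(X_i-x_\ell),\qquad R_{i\ell}=(Y_i-\rho(x_\ell))\,(K_h-\bar K_h)(X_i-x_\ell).$$

Then $EW_{i\ell}=(g_h-\rho f_h)(x_\ell)=0$ and $E|R_{i\ell}|=O(\tau_n)$, and by (1.1)

$$r_n(x_\ell)-\rho(x_\ell)=\frac1{nf_n(x_\ell)}\sum_{i=1}^n(W_{i\ell}+R_{i\ell}).\tag{3.7}$$

Multiplying by $h^{-p}a_\ell$ and summing gives (3.5), with

$$Z_n=\sum_\ell\frac{a_\ell S_{n\ell}}{f_n(x_\ell)},\qquad S_{n\ell}=(h^d/n)^{1/2}\sum_{i=1}^nW_{i\ell}.$$

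By (3.6), $ES_{n\ell}^2=O(1)$. Hence $Z_n=O_P(1)$, and $Z_n=f(x)^{-1}\sum_\ell a_\ell S_{n\ell}+o_P(1)$.

Now assume condition 4. The sum $\sum_\ell a_\ell S_{n\ell}$ has the independent centred terms $\xi_{ni}=(h^d/n)^{1/2}\sum_\ell a_\ell W_{i\ell}$, and (3.6) gives

$$\sum_iE|\xi_{ni}|^{2+\eta}=O\big((nh^d)^{-\eta/2}\big)\to0.$$

For the variance, let $q_n=f\cdot[\sigma^2+(r-\rho(x_\ell))(r-\rho(x_m))]$. This function is bounded on $B$ uniformly in $n$, and $q_n(x+hw)\to f(x)\sigma^2(x)$ for each $w$. By dominated convergence,

$$h^dEW_{i\ell}W_{im}=\int\bar K(w-t_\ell)\bar K(w-t_m)\,q_n(x+hw)\,dw\to f(x)\sigma^2(x)\int K(w-t_\ell)K(w-t_m)\,dw.$$

Therefore $\sum_iE\xi_{ni}^2\to f(x)\sigma^2(x)\int L^2=f(x)^2\Lambda(x)$, and Lyapunov's theorem finishes the proof. ∎

**Proof of Theorem 1.** Adding (3.2) and (3.5),

$$r_n^{(p)}(x)-r^{(p)}(x)=(nh^{d+2p})^{-1/2}Z_n+O_P(\omega_h+\tau_nh^{-p}).\tag{3.8}$$

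Under the stated assumptions both terms tend to zero in probability. ∎

**Proof of Theorem 2.** Since $\omega_h=O(h)$, (3.8) is (2.4). Multiplying it by $(nh^{d+2p})^{1/2}$ gives (2.5). ∎

The remaining argument concerns only the role of the tail condition.

**Proof of Theorem 3.** (a) Choose $n_1<n_2<\cdots$ so that $b_k=n_k^{-a}$ satisfies $b_1\le1/4$, $b_{k+1}\le b_k/4$ and $n_kb_k\ge16^k$. Put $w_k=2/b_k$ and $\varepsilon_k=e^{-w_k}$. Let $\psi$ be smooth and even, with $0\le\psi\le1$, support in $[-1,1]$, and $\psi=1$ on $[-\frac12,\frac12]$. Define

$$K(w)=c\Big[\psi(w)+\sum_{k\ge1}\frac1{kw_k}\,\psi\Big(\frac{|w|-w_k}{\varepsilon_k}\Big)\Big],$$

where $c$ makes the integral one. This kernel is smooth, even and nonnegative, has all moments, and satisfies (2.1).

Let $I_k\subset(2,3)$ be the interval with centre $2+b_k$ and length $b_k\varepsilon_k$. Draw $X$ uniformly from $[-1,1]$ with probability $1/2$, and uniformly from $I_k$ with probability $2^{-k-1}$, $k\ge1$. Let $Y=1\{X>3/2\}+u$, with $u$ standard normal and independent of $X$. On $(-1,1)$ we have $f=1/4$ and $r=0$, so all the listed conditions hold, with $\delta=1/2$.

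Take $n=n_k$, so that $h=b_k$. For $v\in(2,3)$, the point $(v+h)/h$ lies in $(w_k+1,\,3w_k/2+1)$, where $K$ vanishes. For $v\in I_k$ we have $K_h(v-h)=c/(2k)$. If $M_k$ counts the $X_i$ in $I_k$, it follows that

$$h\,E\big(r_n^{(1)}(0)\mid X_1,\dots,X_n\big)\ge\frac{cM_k}{4kn\,f_n(h)}$$

whenever $f_n(h)>0$. In probability, $f_n(h)\to1/4$ by Lemma 2, and $M_k/(n2^{-k-1})\to1$ because $n_k2^{-k}\to\infty$.

Given the regressors, $r_n^{(1)}(0)$ is symmetric about its conditional mean. So for some $c'>0$ we have $h\,r_n^{(1)}(0)\ge c'2^{-k}/k$ with probability at least $1/2-o(1)$. Both $h^{-1}$ and $(nh)^{1/2}$ are at least $4^k$. On this event, therefore, both $r_n^{(1)}(0)$ and $(nh^3)^{1/2}r_n^{(1)}(0)$ are at least $c'2^k/k$.

(b) Since $Ef_n(x_\ell)=f_h(x_\ell)+O(\tau_n)$, and likewise for $g_n$, we have $c_\ell\to r(x)$. Repeat the proof of Lemma 2 with $c_\ell$ in place of $\rho(x_\ell)$. Now $E(W_{i\ell}+R_{i\ell})=0$, so both terms in (3.7) may be centred at their means.

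As $EW_{i\ell}=-ER_{i\ell}=O(\tau_n)$, centring $W_{i\ell}$ affects neither the limiting covariances nor the order of the moment bounds. Also

$$ER_{i\ell}^2\le E(Y-c_\ell)^2\sup_{\|v\|\ge\delta}K_h(v)^2\to0,$$

so the average of the centred $R_{i\ell}$ is $o_P(n^{-1/2})$, which is negligible beside $(nh^d)^{-1/2}$. Consequently

$$(nh^{d+2p})^{1/2}\Big(r_n^{(p)}(x)-h^{-p}\sum_\ell a_\ell c_\ell\Big)\Rightarrow N(0,\Lambda(x)).$$

The left side of (2.5) differs from this by the deterministic sequence in (2.6). It thus has the same limit law exactly when that sequence tends to zero. ∎
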